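\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\reals{{\mathbb R}}
\def\ind{{\mathbf 1}}
\def\peel{{\sf Peel}}
\def\hL{\widehat{L}}
\def\cK{{\cal K}}
\def\cF{{\cal F}}
\def\cG{{\cal G}}
\def\atanh{\operatorname{atanh}}
\def\nc{\nleftrightarrow}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title{On learning ferromagnets of unbounded degree\\ from logarithmically many samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which ferromagnetic Ising models on $p$ vertices can be reconstructed from $O(\log p)$ samples when the interaction strength is known. It is enough that all pairwise correlations be bounded away from one. Under this condition a single polynomial-time algorithm recovers the graph exactly, whatever its degrees and whether or not correlations decay. The condition is also necessary, in a natural sense. On the same graphs, existing guarantees can be exponential in $p/\log p$. The proof rests on a dimension-free inequality: if no correlation exceeds $1-\kappa$, then in every marginal of the model the average spin has effective width $O(\log(2/\kappa))$.
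\end{abstract}

\section{Introduction and main results}

Let $G$ be a graph on $V=[p]$, $p\ge2$, and let $\theta>0$. The ferromagnetic Ising model on $G$ is the distribution
\begin{equation}\label{eq:model}
\mu(x)\;\propto\;\exp\Big\{\sum_{i<j}J_{ij}x_ix_j\Big\},\qquad x\in\{+1,-1\}^p,
\end{equation}
where $J_{ij}$ equals $\theta$ times the number of edges joining $i$ and $j$. We allow multiple edges, so the couplings may be any nonnegative integer multiples of $\theta$. Following Bento and Montanari \cite{BM}, we take $\theta$ to be known and ask for $G$, given i.i.d.\ samples $x^{(1)},\dots,x^{(n)}$ from $\mu$.

Bento and Montanari posed the problem of characterizing the number of samples and of operations that this task requires, as functions of the pair $(G,\theta)$. They proved that several fast algorithms break down once long-range correlations appear. Later algorithms avoid this failure, and use $e^{O(\theta\Delta)}\log p$ samples on graphs of maximum degree $\Delta$, for fixed $\theta$. However, the degree cannot be the true measure of difficulty. As observed in \cite{BM}, trees of any degree are learnable from $O(\log p)$ samples. This leaves the following question.
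\begin{quote}
\emph{Which graphs can be learned from $O(\log p)$ samples, and can all of them be learned from that many samples in polynomial time?}
\end{quote}
We show that the answer depends on a single number,
\begin{equation}\label{eq:kappa}
\kappa=\kappa(G,\theta)\equiv\min_{i\ne j}\big(1-\E\{x_ix_j\}\big)=2\min_{i\neq j}\mu(x_i\ne x_j)\;\in(0,1].
\end{equation}
For every $G$ and every $\theta$, one polynomial-time algorithm recovers $G$ from
\[
n={\rm poly}(1/\theta,1/\kappa)\,\log p
\]
samples (Theorem \ref{th:main}). Conversely, for fixed $\theta$, order $1/\kappa$ samples are needed to tell any given $G$ from all the graphs one edge away, and order $\kappa^{-1}\log r$ are needed for a union of $r$ copies of $G$ (Theorem \ref{th:lower}). Hence the classes of ferromagnets that can be learned from $O(\log p)$ samples are the same with and without a limit on computation (Corollary \ref{co:dichotomy}).

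\subsection{A toy example}\label{sec:toy}

The following is a version, at fixed temperature, of the example in \cite[Section 1.1]{BM}. Put $t=\tanh\theta$ and fix $a>\theta$. Join two hubs, labeled $1$ and $2$, by $m=\lceil a t^{-\ell}\rceil$ internally disjoint paths of $\ell$ edges each. We wish to decide whether there is also an edge $(1,2)$.

As $\ell\to\infty$, the hubs have degree of order $p/\log p$, while $\kappa$ stays bounded away from zero (see Appendix \ref{app:toy} for the calculations). Even without the edge $(1,2)$, the hubs are more correlated than any adjacent pair, so thresholding fails. Regressing a hub on the other spins does not help either. The majority of its neighbors along the paths predicts it perfectly, except with probability exponentially small in $m$.

The edge can nevertheless be found in two rounds. The vertices of degree two are easy to handle, and they reveal all the paths. Then, in each sample, declare each path edge whose endpoints agree to be open with probability $1-e^{-2\theta}$, and discard the sample if some path is entirely open. A constant fraction of the samples survives. Among these, the mean of $x_1x_2$ is exactly $t$ if the edge $(1,2)$ is present and $0$ if it is not.

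To run this scheme on an arbitrary graph we need a guarantee that it never stalls. Whatever set $S$ of vertices remains, many $k\in S$ must be cut off from \emph{all} the rest of $S$ with a probability that does not depend on $|S|$. The definition of $\kappa$ gives this only for pairs, and the FKG inequality then gives only $\kappa^{|S|-1}$. Closing this gap is the main mathematical task of the paper.

\subsection{Outline of the paper}

Section \ref{sec:results} states the results. Theorem \ref{th:width} provides the guarantee just described, with a probability that is a fixed power of $\kappa/21$. We then give the algorithm and the converse. Section \ref{sec:proofs} contains the proofs, with two routine calculations left to the appendices.

The proof of Theorem \ref{th:width} treats the free energy of an interface as if it were the capacity of a cut. Two classical facts about cuts turn out to have counterparts at positive temperature. The first is that a highly connected network has few cheap cuts. The second is that many paths between distinct terminals can be routed simultaneously. If all interfaces in $S$ were expensive, the first fact would make the interface in a typical sample very cheap per vertex. The second shows that this is impossible unless two spins almost always agree.

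\subsection{Further related work}

Bresler \cite{Bresler} first learned bounded-degree Ising models in nearly quadratic time without correlation decay. Interaction screening \cite{VMLC}, multiplicative weights \cite{KM} and constrained logistic regression \cite{WSD} need $e^{O(w)}\log p$ samples at fixed accuracy, where $w=\max_i\sum_j|J_{ij}|$ is the width. The width remains the standard parameter in recent work \cite{JSVLM}. Unlike ours, these results allow unknown couplings of either sign.

Beyond bounded width, logarithmic sample complexity is known for trees \cite{CL,BM}, and for graphs with small local separators under correlation decay \cite{ATHW,WSN}. Polynomial sample complexity is known for the Sherrington--Kirkpatrick model \cite{GM,CK}. None of these results covers the example of Section \ref{sec:toy}. Attractive interactions have been used to remove condition numbers in Gaussian models \cite{KKMM}, and to reduce the existence of the maximum likelihood estimator to a condition on pairs \cite{LUZ}.

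Exponential dependence on the width is unavoidable in the worst case \cite{SW}. The hard instances of \cite{SW,STDR} contain strongly correlated pairs, and our converse is a direct application of that known mechanism. What is new here is that ferromagnets have no other obstruction, even at logarithmic sample size.

We borrow several tools. The four-replica argument of Lemma \ref{le:EM} is due to Ellis and Monroe \cite{EM}. For minimum cuts, inequality \eqref{eq:mono} is known as monogamy of mutual information \cite{HHM}. Lemmas \ref{le:count} and \ref{le:walk} are analogues of Karger's cut-counting bound \cite{KS} and of the Lov\'asz--Cherkassky theorem \cite{Lovasz}, although the proofs are different. The walks in Lemma \ref{le:walk} are a variant of Aizenman's random walk representation \cite{Aizenman}, and the recursive splitting is modeled on Gomory and Hu \cite{GH}. The algorithm combines the bond step of Swendsen and Wang \cite{SwW}, the loss function of \cite{VMLC}, and the approximation scheme of Jerrum and Sinclair \cite{JS}. Decimation was used as a heuristic for the inverse Ising problem in \cite{DR}.

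\section{Results}\label{sec:results}

\subsection{The effective width of a marginal}

For a nonempty $S\subseteq V$ and $A\subseteq S$, define the interface free energy
\begin{equation}\label{eq:F}
F_S(A)\equiv\log\frac{\mu(x_S\equiv+1)}{\mu(x_A\equiv-1,\;x_{S\setminus A}\equiv+1)}\,.
\end{equation}
We call the elements of $S$ terminals, and write $k$ for $\{k\}$ when no confusion can arise. For $S=V$ we have $F_V(k)=2\sum_jJ_{kj}$. Thus $F_S(k)$ measures the width of $k$ after the spins outside $S$ have been summed out, including the many-body interactions that they generate.

\begin{thm}\label{th:width}
Consider the model \eqref{eq:model} with arbitrary real couplings $J_{ij}\ge0$, and define $\kappa$ by \eqref{eq:kappa}. Then for every nonempty $S\subseteq V$,
\[
\sum_{k\in S}F_S(k)\;\le\;10\,(|S|-1)\,\log\frac{21}{\kappa}\,.
\]
\end{thm}

A single strong edge shows that the order $\log(1/\kappa)$ cannot be improved. In the random-cluster representation, $e^{-F_S(k)}$ is a lower bound on the probability that $k$ is disconnected from $S\setminus k$; see \eqref{eq:iso}. That probability is therefore at least $(\kappa/21)^{20}$ for more than half of the vertices of any set $S$.

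\subsection{The peeling algorithm}

The algorithm keeps a set $S$ of unresolved vertices and a graph $H$, which is meant to consist of the edges of $G$ with at least one endpoint outside $S$.

Attach to each sample $x^{(\ell)}$ independent uniform variables $u^{(\ell)}_{ij}\in[0,1]$, one for each pair of vertices. Call a pair \emph{$H$-open} in sample $\ell$ if $x^{(\ell)}_i=x^{(\ell)}_j$ and $u^{(\ell)}_{ij}>e^{-2\theta h_{ij}}$, where $h_{ij}$ is its multiplicity in $H$. For $k\in S$, let $\Phi^{(\ell)}=1$ if no $H$-open path joins $k$ to $S\setminus k$, and $\Phi^{(\ell)}=0$ otherwise. We use the interaction screening loss on the surviving samples,
\[
\hL(b)=\hL_{S,k}(b)\equiv\frac1n\sum_{\ell=1}^n\Phi^{(\ell)}\exp\Big\{-x^{(\ell)}_k\sum_{j\in S\setminus k}b_jx^{(\ell)}_j\Big\},\qquad b\in\reals^{S\setminus k}.
\]
Given an error probability $\delta$, set $\vartheta=\min(\theta,1)$ and
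\begin{equation}\label{eq:param}
\eta=\Big(\frac{18\log(22p/\delta)}{n\,\vartheta^{6}}\Big)^{1/8},\quad
\Lambda=\log\frac1\eta,\quad d=\Big\lfloor\frac{\Lambda}{2\theta}\Big\rfloor,\quad
\sigma=\frac{\eta^{3/2}}{2},\quad\tau=\vartheta^3\eta^3 .
\end{equation}

It is not enough to minimize $\hL$ once and round the result, because one edge to a hub can be imitated by many weak edges to the neighbors of that hub. We therefore fix one coordinate at a time. Below, a minimum over the empty set is $+\infty$. The \emph{margin} of $j$ is the difference between the two smallest computed values of $m_j(\,\cdot\,)$, and is $+\infty$ if only one value is finite.

\medskip
\noindent
\begin{tabular}{lp{0.88\linewidth}}
\hline
\multicolumn{2}{l}{{\sc Decimate}( set $S$, vertex $k$ )}\\
\hline
1: & Set $U=S\setminus k$ and $\cK=\{b\in\reals^{S\setminus k}:\ b\ge0,\ \|b\|_1\le\theta d\}$;\\
2: & For $j\in U$ and $a\in\{0,\theta,\dots,d\theta\}$, compute $m_j(a)=\min\{\hL(b):b\in\cK,\ b_j=a\}$ to within $\tau$;\\
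3: & Take $j\in U$ of largest margin, and the value $a$ with the smallest computed $m_j(a)$;\\
4: & Add the constraint $b_j=a$ to $\cK$ and remove $j$ from $U$;\\
5: & If $U\neq\emptyset$ go to step 2; otherwise return the only point of $\cK$.\\
\hline
\end{tabular}
\medskip

Write $F^H_S$ for the function \eqref{eq:F} of the Ising model on $H$. It depends only on the part of the graph that has been learned, so it can be estimated without looking at the samples. We use it to decide which vertices to attempt. This is what allows the same samples to serve in every round.

\medskip
\noindent
\begin{tabular}{lp{0.88\linewidth}}
\hline
\multicolumn{2}{l}{{\sc Peeling}( samples $\{x^{(\ell)}\}$, parameters $\theta,\delta$ )}\\
\hline
1: & Set $S=V$ and let $H$ have no edges;\\
2: & For each $k\in S$, estimate $e^{-F^H_S(k)}$ to within $\eta/4$, and call $k$ \emph{eligible} if the estimate is at least $3\eta/4$;\\
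3: & For each eligible $k$, compute $b^k=\mbox{\sc Decimate}(S,k)$;\\
4: & \emph{Accept} such a $k$ if $\hL_{S,k}(b^k)\ge3\sigma/4$ and $\|\nabla\hL_{S,k}(b^k)\|_\infty\le\tau$;\\
5: & For each accepted $k$ and each $j\in S\setminus k$, set $h_{kj}=b^k_j/\theta$; then remove all accepted vertices from $S$;\\
6: & If $|S|\ge2$ and fewer than $\lceil\log_2p\rceil$ rounds have been run, go to step 2; otherwise return $H$.\\
\hline
\end{tabular}
\medskip

We denote this algorithm by $\peel$. It does not need to know $\kappa$. As in \cite{BM}, running time means the number of operations; we count a real arithmetic operation as one.

\begin{thm}\label{th:main}
Let $G$ be any graph on $p$ vertices, $\theta>0$ and $\delta\in(0,1)$. If
\begin{equation}\label{eq:n}
n\;\ge\;\frac{18}{\min(\theta,1)^{6}}\Big(\frac{21}{\kappa(G,\theta)}\Big)^{160}\log\frac{22p}{\delta}\,,
\end{equation}
then $\peel$ returns $G$ with probability at least $1-\delta$. It uses at most $(pn)^K$ operations, where $K$ is a numerical constant.
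\end{thm}

If every two vertices of $G$ can be separated by deleting at most $\Delta$ edges, then $\kappa\ge e^{-2\theta\Delta}$; see \eqref{eq:cut}. So, for fixed $\theta$, Theorem \ref{th:main} gives $e^{O(\theta\Delta)}\log p$ samples with the local edge connectivity in place of the degree. This special case already contains both trees and graphs of bounded degree. The theorem also covers the example of Section \ref{sec:toy}, in which the connectivity is of order $p/\log p$.

\subsection{A converse, and the resulting dichotomy}

\begin{thm}\label{th:lower}
Let $G$ be any graph on at least two vertices, let $r\ge1$, and let $G_0$ be the disjoint union of $r$ copies of $G$. There are graphs $G_1,\dots,G_r$, each differing from $G_0$ in one edge and simple if $G$ is, with the following property. Any algorithm that recovers each of $G_0,\dots,G_r$ from $n$ samples with probability at least $3/4$ has
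\[
n\;\ge\;\frac{\log(4r)}{6\,\theta^2e^{2\theta}\,\kappa(G,\theta)}\,.
\]
\end{thm}

\begin{coro}\label{co:dichotomy}
Fix $\theta>0$. Let $\cG$ be a class of graphs on at least two vertices that is closed under disjoint unions, and let $\cG^+$ consist of the graphs that differ from a member of $\cG$ in at most one edge. The following are equivalent:
\begin{enumerate}
\item[$(i)$] $\inf_{G\in\cG}\kappa(G,\theta)>0$;
\item[$(ii)$] some algorithm recovers every graph of $\cG^+$ from $O(\log p)$ samples, with probability at least $3/4$;
\item[$(iii)$] $\peel$ does so, in time polynomial in $p$.
\end{enumerate}
\end{coro}

\begin{remark}
The dependence on $p$ in \eqref{eq:n} is optimal. We have not tried to optimize the exponents of $\theta$ and $\kappa$, and they are far from those of Theorem \ref{th:lower}. Also, while Theorem \ref{th:width} holds for all nonnegative couplings, the algorithm uses the fact that they are multiples of a known $\theta$. We do not know whether $O(\log p)$ samples suffice when the nonzero couplings are unknown real numbers bounded away from zero.
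\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Notation and standard facts}\label{sec:facts}

For $B\subseteq V$ write $x^B=\prod_{i\in B}x_i$. For $\xi\in\reals^S$ define
\[
Z_S(\xi)=\sum_{x_{V\setminus S}\in\{\pm1\}^{V\setminus S}}\exp\Big\{\sum_{i<j}J_{ij}x_ix_j\Big\}\Big|_{x_S=\xi}.
\]
Let $\xi^A$ equal $-1$ on $A$ and $+1$ on $S\setminus A$, so that $F_S(A)=\log Z_S(\xi^\emptyset)-\log Z_S(\xi^A)$. Since $Z_S$ is even, $F_S(A)=F_S(S\setminus A)$ and $F_S(S)=0$.

The inequalities of Griffiths and Ginibre \cite{Ginibre} give, for $J\ge0$, $B\subseteq V$ and $\xi\in\{\pm1\}^S$,
\begin{equation}\label{eq:gin}
\E\{x^B\}\ge0,\qquad\big|\E\{x^B\,|\,x_S=\xi\}\big|\le\E\{x^B\,|\,x_S\equiv+1\}.
\end{equation}
By the second of these, $\partial F_S(A)/\partial J_{ij}\ge0$. Thus $F_S(A)$ is nonnegative and nondecreasing in every coupling. Next, take any $m$ edges $(k,j_1),\dots,(k,j_m)$ of $G$, and let $\E'$ refer to the graph with these edges deleted. By the first inequality,
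\begin{equation}\label{eq:screen}
\E\big\{e^{-\theta x_k(x_{j_1}+\dots+x_{j_m})}\big\}=\Big(\E'\prod_{s=1}^m(\cosh\theta+x_kx_{j_s}\sinh\theta)\Big)^{-1}\le(\cosh\theta)^{-m}.
\end{equation}

We also use the Edwards--Sokal coupling \cite[Chapters 1 and 3]{Grimmett}. Given $x\sim\mu$, open each pair with $x_i=x_j$ independently with probability $1-e^{-2J_{ij}}$. The set $\omega$ of open pairs satisfies the FKG inequality. Given $\omega$, the spins are constant on its clusters, with independent uniform signs. We write $k\nc B$ if no open path joins $k$ to $B$. If deleting $\Delta$ edges of $G$ separates $i$ from $j$, then
\begin{equation}\label{eq:cut}
1-\E\{x_ix_j\}=\prob(i\nc j)\ge e^{-2\theta\Delta}.
\end{equation}
Let $c(\omega)$ be the number of clusters that meet $S$. The function $2^{-c}$ is increasing, so by FKG
\begin{equation}\label{eq:iso}
e^{-F_S(k)}=\frac{\E\{2^{-c}\,\ind(k\nc S\setminus k)\}}{\E\{2^{-c}\}}\le\prob(k\nc S\setminus k).
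\end{equation}

\subsection{Proof of Theorem \ref{th:width}: the effective width}

In this section the couplings are arbitrary nonnegative reals. We need three auxiliary results. The first gives two inequalities that $F_S$ shares with cut capacities.

\begin{lemma}\label{le:EM}
For all $U_1,U_2,U_3\subseteq S$,
\begin{equation}\label{eq:mono}
F_S(U_1\cap U_2\cap U_3)+\sum_{l=1}^3F_S\Big(U_l\setminus\bigcup_{l'\ne l}U_{l'}\Big)\le\sum_{l=1}^3F_S(U_l).
\end{equation}
Further, if $X\subseteq S$ is the disjoint union of nonempty sets $Y$ and $Y'$, then
\begin{equation}\label{eq:split}
F_S(Y)+F_S(Y')\le F_S(X)+2F_X(Y).
\end{equation}
\end{lemma}

For $|S|\ge2$, let $\lambda(S)=\min\{F_S(A):\emptyset\ne A\subsetneq S\}$. The next lemma says that there are few cheap interfaces when $\lambda(S)$ is large.

\begin{lemma}\label{le:count}
Let $|S|\ge2$, $r\in S$ and $\beta>0$. Then
\[
\sum_{A\subseteq S\setminus r}e^{-\beta F_S(A)}\le\big(1+e^{-\beta\lambda(S)/4}\big)^{|S|-1}.
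\]
\end{lemma}

The last one bounds $F_S$ from below by the cut function of a weighted graph on the terminals.

\begin{lemma}\label{le:walk}
There are weights $f_{ij}=f_{ji}\ge0$, for distinct $i,j\in S$, such that for all $A\subseteq S$ and $k\in S$,
\[
F_S(A)\ge2\sum_{i\in A,\;j\in S\setminus A}f_{ij}\,,\qquad\sum_{j\in S\setminus k}f_{kj}\ge\frac{1-e^{-F_S(k)}}2\,.
\]
\end{lemma}

\begin{proof}(Theorem \ref{th:width})
We first show that every $X\subseteq V$ with $N=|X|\ge2$ satisfies
\begin{equation}\label{eq:mincut}
\lambda(X)\le5\log(21/\kappa).
\end{equation}
Write $\lambda=\lambda(X)$, fix $r\in X$, draw $x\sim\mu$, and let $A=\{k\in X:x_k\ne x_r\}$. The law of $A$ is proportional to $e^{-F_X(A)}$ on the subsets of $X\setminus r$. Its normalizing constant is at least $1$, because of the term $A=\emptyset$. By Jensen's inequality and Lemma \ref{le:count} with $\beta=4/5$,
\[
\tfrac15\,\E F_X(A)\le\log\E\,e^{F_X(A)/5}\le\log\sum_{B\subseteq X\setminus r}e^{-4F_X(B)/5}\le Ne^{-\lambda/5}.
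\]
On the other hand, $A$ separates any two terminals with probability at least $\kappa/2$. Lemma \ref{le:walk} gives
\[
\E F_X(A)\ge\kappa\sum_{i<j}f_{ij}\ge\tfrac14\,\kappa N(1-e^{-\lambda}).
\]
The factor $N$ cancels, and we obtain $\kappa\le20e^{-\lambda/5}+\kappa e^{-\lambda}\le21e^{-\lambda/5}$. This is \eqref{eq:mincut}.

Now start from the partition of $S$ into a single block, for which $F_S(S)=0$. As long as some block $X$ has two or more elements, split it along a set $Y$ that attains $\lambda(X)$. By \eqref{eq:split} and \eqref{eq:mincut}, each split raises the sum of $F_S$ over the blocks by at most $10\log(21/\kappa)$. After $|S|-1$ splits all blocks are singletons.
\end{proof}

\subsubsection{Proofs of auxiliary lemmas}

\begin{proof}(Lemma \ref{le:EM})
Following \cite{EM}, consider the orthogonal matrix
\[
O=\frac12\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\-1&1&1&-1\end{pmatrix}.
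\]
It sends the eight vectors of $\{\pm1\}^4$ with an even number of minus signs to the vectors $\pm2e_1,\dots,\pm2e_4$. It sends the other eight onto the group $\{y\in\{\pm1\}^4:y_1y_2y_3y_4=1\}$. Every monomial in $y_1,\dots,y_4$ has a nonnegative sum over each of these two images.

Take four boundary conditions $\zeta^1,\dots,\zeta^4\in\reals^S$, and write $\zeta_k=(\zeta^1_k,\dots,\zeta^4_k)$. Then
\[
\prod_{a=1}^4Z_S(\zeta^a)=\sum\exp\Big\{\sum_{i<j}J_{ij}\<y_i,y_j\>\Big\},
\]
where $y_k=O\zeta_k$ for $k\in S$ and the sum is over $y_v\in O\{\pm1\}^4$ for $v\notin S$. Expanding the exponential shows that this is a power series with nonnegative coefficients in the coordinates of $(y_k)_{k\in S}$. It does not decrease if each coordinate is replaced by its absolute value. Therefore
\begin{equation}\label{eq:fold}
\prod_{a=1}^4Z_S(\zeta^a)\le\prod_{a=1}^4Z_S(\tilde\zeta^a),\qquad\text{where }\tilde\zeta_k=O^{\sf T}|O\zeta_k|.
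\end{equation}
The map $\zeta_k\mapsto\tilde\zeta_k$ fixes the vectors
\[
(1,1,1,1),\quad(1,1,-1,-1),\quad(1,-1,1,-1),\quad(1,1,0,0).
\]
It sends $(1,-1,-1,1)$ to $(-1,1,1,-1)$. It sends every sign vector with an odd number of minus signs to $z=(1,1,1,-1)$.

For \eqref{eq:mono}, take $\zeta^1\equiv1$, and let $\zeta^{l+1}$ equal $+1$ on $U_l$ and $-1$ elsewhere. A terminal that lies in none or in exactly two of the sets has $\tilde\zeta_k=z$. If it lies in all three, only in $U_1$, only in $U_2$, or only in $U_3$, then $\tilde\zeta_k$ differs from $z$ exactly in coordinate $4$, $3$, $2$ or $1$, respectively. So, up to global signs, the $\tilde\zeta^a$ are the boundary conditions $\xi^A$ of the four sets on the left of \eqref{eq:mono}. Divide \eqref{eq:fold} by $Z_S(\xi^\emptyset)^4$ and take logarithms.

For \eqref{eq:split}, let $T=S\setminus X$, and write $Z(a,b,c)$ for the value of $Z_S$ with boundary values $a,b,c$ on $Y,Y',T$. Take $\zeta_k=(1,-1,1,-1)$ on $Y$, $\zeta_k=(1,-1,-1,1)$ on $Y'$ and $\zeta_k=(1,1,0,0)$ on $T$. Since $Z_S$ is even, \eqref{eq:fold} becomes
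\[
Z(1,1,1)\,Z(-1,-1,1)\,Z(-1,1,0)^2\le Z(1,-1,1)\,Z(-1,1,1)\,Z(1,1,0)^2 .
\]
Hence $F_S(Y)+F_S(Y')-F_S(X)\le2\log[Z(1,1,0)/Z(-1,1,0)]$. The last logarithm is the value of $F_X(Y)$ when all couplings touching $T$ are set to zero. By monotonicity it is at most $F_X(Y)$.
\end{proof}

\begin{proof}(Lemma \ref{le:count})
We may assume that $\lambda=\lambda(S)>0$. Fix $u\ge0$. We claim that the family $\{A\subseteq S\setminus r:F_S(A)\le u\}$ has VC dimension at most $4u/\lambda$.

Suppose that it shatters a nonempty set $I_0$, and put $I=I_0\cup\{r\}$. For $A\subseteq I$ define
\[
g(A)=\min\{F_S(U):U\subseteq S,\ U\cap I=A\}.
\]
Then $g(A)=g(I\setminus A)$, and hence $g\le u$ on all subsets of $I$. Also $g(\emptyset)=g(I)=0$, and $g(k)\ge\lambda$ for each $k\in I$ because $|I|\ge2$.

Let $A,B,C,D$ partition $I$, with empty parts allowed. Apply \eqref{eq:mono} to sets that attain $g(A\cup B)$, $g(A\cup C)$ and $g(A\cup D)$. This gives
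\[
g(A)+g(B)+g(C)+g(D)\le g(A\cup B)+g(A\cup C)+g(A\cup D).
\]
For disjoint $A,B$ put $\iota(A,B)=g(A)+g(B)-g(A\cup B)$. By the symmetry of $g$, the last inequality says that
\[
\iota(A,B\cup C)\ge\iota(A,B)+\iota(A,C).
\]
Now let $A$ maximize $g$. Then $\iota(A,k)\ge g(k)\ge\lambda$ for $k\in I\setminus A$, so
\[
2g(A)=\iota(A,I\setminus A)\ge\sum_{k\in I\setminus A}\iota(A,k)\ge\lambda\,|I\setminus A|.
\]
The complement of $A$ is also a maximizer, so $2g(A)\ge\lambda|A|$. Adding the two bounds gives $\lambda|I|\le4u$, which proves the claim.

By the Sauer--Shelah lemma \cite{Sauer}, a family of VC dimension at most $v$ has no more members than there are subsets of size at most $v$ of its ground set. Thus, for every $u\ge0$,
\[
\#\{A\subseteq S\setminus r:F_S(A)\le u\}\le\#\{A\subseteq S\setminus r:\lambda|A|/4\le u\}.
\]
Integrating against $\beta e^{-\beta u}\,{\rm d}u$ gives $\sum_Ae^{-\beta F_S(A)}\le\sum_Ae^{-\beta\lambda|A|/4}$, which is the assertion.
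\end{proof}

\begin{proof}(Lemma \ref{le:walk})
Let $E$ be the set of pairs with positive coupling. For $\Gamma\subseteq E$, let $\partial\Gamma$ be the set of its vertices of odd degree, and let $w(\Gamma)=\prod_{e\in\Gamma}\tanh J_e$. For $E'\subseteq E$, $B\subseteq V\setminus S$ and $A\subseteq S$, put
\[
W(E',B,A)=\sum_{\Gamma\subseteq E':\ \partial\Gamma\setminus S=B}w(\Gamma)\,\chi_A(\Gamma),\qquad\chi_A(\Gamma)=(-1)^{|\partial\Gamma\cap A|}.
\]
A superscript $E'$ will refer to the model in which only the couplings in $E'$ are kept. Expanding $e^{J_{ij}x_ix_j}=\cosh J_{ij}\,(1+x_ix_j\tanh J_{ij})$ gives
\begin{equation}\label{eq:HT}
\frac{W(E',\emptyset,A)}{W(E',\emptyset,\emptyset)}=e^{-F_S^{E'}(A)},\qquad\frac{W(E',B,A)}{W(E',\emptyset,A)}=\E^{E'}\{x^B\,|\,x_S=\xi^A\}.
\end{equation}
Let $\Gamma$ be random, with probability proportional to $w(\Gamma)$ subject to $\partial\Gamma\subseteq S$. Then $\E\chi_A(\Gamma)=e^{-F_S(A)}$.

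\emph{The walks.} Fix orderings of $V$ and $E$. We examine one edge per step, and learn whether it belongs to $\Gamma$. The exploration is either \emph{idle}, as it is initially, or located at a vertex $v\notin S$.
\begin{itemize}
\item When idle, it takes the first terminal that has an unexamined edge and examines the first such edge. If there is no such terminal, it stops and stays idle.
\item When at $v$, it examines the first unexamined edge at $v$.
\end{itemize}
If the edge is not in $\Gamma$, the state does not change. If it is in $\Gamma$, the exploration crosses it. On arrival at a terminal a \emph{walk} is completed, and the exploration becomes idle.

Let $E_s$ be the set of unexamined edges after $s$ steps, and let $\cF_s$ be the history. Let $B_s=\emptyset$ if the exploration is idle and $B_s=\{v\}$ if it is at $v$. The examined edges of $\Gamma$ form completed walks and at most one unfinished walk. Hence $\partial(\Gamma\cap E_s)\setminus S=B_s$. In particular the exploration is never stuck outside $S$, and it is idle at time $|E|$. Given $\cF_s$, the law of $\Gamma\cap E_s$ is proportional to $w$, subject to this parity constraint.

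Define $f_{ij}$ as the expected number of walks with endpoints $i$ and $j$. It does not depend on any set $A$. The degree of a terminal $k$ in $\Gamma$ is the number of walk ends at $k$. If it is odd, some walk joins $k$ to a different terminal. Therefore
\[
\sum_{j\in S\setminus k}f_{kj}\ge\prob(k\in\partial\Gamma)=\tfrac12\big(1-e^{-F_S(k)}\big).
\]

\emph{Counting crossings.} Fix $A\subseteq S$. Let $R_s$ be the number of walks completed by time $s$ that have exactly one end in $A$. Set
\[
a_s=e^{-F^{E_s}_S(A)},\qquad M_s=\E\{\chi_A(\Gamma)\,|\,\cF_s\}=\chi_A(\Gamma\setminus E_s)\,\frac{W(E_s,B_s,A)}{W(E_s,B_s,\emptyset)}\,.
\]
By monotonicity in the couplings, $e^{-F_S(A)}=a_0\le a_1\le\dots\le1$. By \eqref{eq:HT},
\[
y_s\equiv\frac{M_s}{a_s}=\chi_A(\Gamma\setminus E_s)\,\frac{\E^{E_s}\{x^{B_s}\,|\,x_S=\xi^A\}}{\E^{E_s}\{x^{B_s}\,|\,x_S\equiv+1\}}\,.
\]
The denominator is positive on every history of positive probability. By \eqref{eq:gin} we have $|y_s|\le1$. At idle times, $y_s=(-1)^{R_s}$.

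The next edge to be examined is determined by $\cF_s$, and it leaves $E_s$ whatever the outcome. So $a_{s+1}$ is $\cF_s$-measurable. Since $M_s$ is a martingale,
\begin{equation}\label{eq:drift}
\big|\E\{y_s-y_{s+1}\,|\,\cF_s\}\big|=|y_s|\Big(1-\frac{a_s}{a_{s+1}}\Big)\le\log\frac{a_{s+1}}{a_s}\,.
\end{equation}
Sum $(-1)^{R_s}(y_s-y_{s+1})$ from one idle time to the next. The sign is constant over such a stretch, so the sum telescopes. It equals $2$ if a walk with exactly one end in $A$ was completed, and $0$ otherwise. With \eqref{eq:drift}, this gives
\[
2\sum_{i\in A,\;j\in S\setminus A}f_{ij}=2\,\E R_{|E|}=\E\sum_{s<|E|}(-1)^{R_s}(y_s-y_{s+1})\le\E\log\frac{a_{|E|}}{a_0}\le F_S(A).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:main}: success of the peeling algorithm}

By \eqref{eq:param} and \eqref{eq:n}, $\Lambda\ge20\log(21/\kappa)>60$. Theorem \ref{th:width} and Markov's inequality then give, for every nonempty $S$,
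\begin{equation}\label{eq:half}
\#\{k\in S:F_S(k)>\Lambda\}\le(|S|-1)/2 .
\end{equation}

Fix $S$ with $|S|\ge2$ and $k\in S$. Let $H=H(S)$ consist of the edges of $G$ that are not contained in $S$. Let $b^*=(J_{kj})_{j\in S\setminus k}$, and let $d_k=\|b^*\|_1/\theta$ be the degree of $k$ inside $S$. From the definition,
\begin{equation}\label{eq:decomp}
F_S(k)=F^H_S(k)+2\theta d_k .
\end{equation}
Let $L=\E\hL_{S,k}$, computed with this $H$. We say that the data are \emph{accurate} for $(S,k)$ if
\[
|\hL(b)-L(b)|\le\tau\quad\text{and}\quad\|\nabla\hL(b)-\nabla L(b)\|_\infty\le\tau\qquad\text{whenever }\|b\|_1\le\theta d .
\]
We again need three auxiliary results. The first is routine and is proved in Appendix \ref{app:conc}.

\begin{lemma}\label{le:conc}
For each fixed $(S,k)$, the data are accurate with probability at least $1-\delta/(4p)$.
\end{lemma}

\begin{lemma}\label{le:loss}
The convex function $L$ is minimized at $b^*$, and $L(b^*)\ge e^{-F^H_S(k)-\theta d_k}$. Every nonempty $U\subseteq S\setminus k$ contains a vertex $j$ such that
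\begin{equation}\label{eq:gap}
L(b)\ge L(b^*)\Big(1+\frac\eta2\,(b_j-b^*_j)^2\Big)\qquad\text{for all $b$ that agree with $b^*$ outside $U$.}
\end{equation}
\end{lemma}

\begin{lemma}\label{le:local}
Suppose that the data are accurate for $(S,k)$ and that $e^{-F^H_S(k)}\ge\eta/2$. If $d_k\le d$, then {\sc Decimate} returns $b^*$ and $k$ passes the test in step 4 of $\peel$. If $d_k>d$, then $k$ fails that test.
\end{lemma}

\begin{proof}(Theorem \ref{th:main})
We begin with the implementation of step 2. For $X\subseteq S$, let $Z(H/X)$ be the partition function of the graph obtained from $H$ by merging $X$ into one vertex. Then
\[
1+e^{-F^H_S(k)}=\frac{Z(H/(S\setminus k))}{Z(H/S)}\in[1,2].
\]
Jerrum and Sinclair \cite{JS} approximate the partition function of any zero-field ferromagnet within a factor $1\pm\epsilon$, with failure probability $\delta'$, in time polynomial in its size, $1/\epsilon$ and $\log(1/\delta')$. We use their scheme so that each estimate in step 2 has the required precision except with probability $\delta/(2p\lceil\log_2p\rceil)$.

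Define the \emph{ideal run} as follows. It always uses $H=H(S)$. It performs step 2 with the same random bits as the algorithm, and then removes exactly the eligible vertices with $d_k\le d$. The sets $S_0\supseteq S_1\supseteq\cdots$ that it produces depend on $G$ and on those random bits. They do not depend on the samples or on the variables $u^{(\ell)}_{ij}$.

With probability at least $1-\delta/2$, all estimates in the ideal run have the required precision. Condition on random bits for which this is so. Every eligible $k$ then has $e^{-F^H_S(k)}\ge\eta/2$. By \eqref{eq:decomp}, every $k$ with $F_S(k)\le\Lambda$ is eligible and has $d_k\le d$. So \eqref{eq:half} gives $|S_{l+1}|<|S_l|/2$. The ideal run therefore reaches a set with at most one vertex, at which point $H(S)=G$. Along the way it meets at most $2p$ pairs $(S_l,k)$.

By Lemma \ref{le:conc}, the data are accurate for all these pairs with probability at least $1-\delta/2$. On that event, Lemma \ref{le:local} and induction on the rounds show that the algorithm coincides with the ideal run. Hence it returns $G$.

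Finally, there are at most $p^3(d+1)\lceil\log_2p\rceil$ minimizations. Each concerns a convex function on a simplex of radius at most $\Lambda/2$, with partial derivatives bounded by $e^{\theta d}\le\eta^{-1/2}$. Projected gradient descent solves it to precision $\tau$ in time polynomial in $p$, $n$ and $1/\tau$. By \eqref{eq:param}, the quantities $d$, $1/\eta$, $1/\tau$ and $\log(1/\delta)$ are all at most $n$. This proves the bound on the running time.
\end{proof}

\subsubsection{Proofs of auxiliary lemmas}

\begin{proof}(Lemma \ref{le:loss})
Use the variables $u_{ij}$ to realize the Edwards--Sokal coupling for the whole of $G$, and let $D=\{k\nc S\setminus k\}$. A simple path from $k$, stopped when it first meets $S\setminus k$, either is a single pair inside $S$ or uses only edges of $H$. So $D$ occurs exactly when $\Phi=1$ and all pairs $(k,j)$ with $j\in S\setminus k$ are closed. Write $\<b,x\>=\sum_{j\in S\setminus k}b_jx_j$. Then
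\[
\prob(D\,|\,x,\Phi)=\Phi\,\exp\{-\theta d_k-x_k\<b^*,x\>\}.
\]
Given any $\omega\in D$, the spin $x_k$ is a uniform sign independent of $x_{S\setminus k}$. It follows that
\[
L(b)=e^{\theta d_k}\,\E\big\{\ind_D\,e^{-x_k\<b-b^*,x\>}\big\}=e^{\theta d_k}\,\E\big\{\ind_D\cosh\<b-b^*,x\>\big\}.
\]
So $b^*$ is a minimizer and $L(b^*)=e^{\theta d_k}\prob(D)$. The lower bound on $L(b^*)$ follows from \eqref{eq:iso} and \eqref{eq:decomp}.

By \eqref{eq:half} and \eqref{eq:iso}, applied to $U$, there is $j\in U$ such that $D'=\{j\nc U\setminus j\}$ has probability at least $\eta$. If $b-b^*$ is supported on $U$ and $\omega\in D'$, then
\[
\E\{\<b-b^*,x\>^2\,|\,\omega\}=\sum_{\text{clusters }C}\Big(\sum_{i\in C\cap U}(b_i-b^*_i)\Big)^2\ge(b_j-b^*_j)^2 .
\]
By FKG, $\prob(D\cap D')\ge\eta\,\prob(D)$. The bound $\cosh z\ge1+z^2/2$ now gives \eqref{eq:gap}.
\end{proof}

\begin{proof}(Lemma \ref{le:local})
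Write $L^*=L(b^*)$.

\emph{The case $d_k\le d$.} Here $\theta d_k\le\Lambda/2$, so Lemma \ref{le:loss} gives $L^*\ge\sigma$. Initially $b^*\in\cK$, and we show that each step of {\sc Decimate} preserves this.

Every computed value $m_j(a)$ is at least $L^*-2\tau$, and the computed value of $m_j(b^*_j)$ is at most $L^*+2\tau$. So any $j$ whose smallest computed value occurs at some $a\ne b^*_j$ has margin at most $4\tau$. On the other hand, all points of $\cK$ agree with $b^*$ outside $U$. For the vertex $j$ of Lemma \ref{le:loss}, every $a\ne b^*_j$ therefore has computed value at least $L^*+\sigma\eta\theta^2/2-2\tau$. Since $\sigma\eta\theta^2/2\ge\vartheta^2\eta^{5/2}/4>8\tau$, this vertex has margin larger than $4\tau$. Hence the vertex of largest margin is assigned its true value.

So the output is $b^*$. It passes the test because $\hL(b^*)\ge\sigma-\tau\ge3\sigma/4$ and $\nabla L(b^*)=0$.

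\emph{The case $d_k>d$.} The output $b$ has entries that are multiples of $\theta$, and $\|b\|_1\le\theta d$. In particular $b\ne b^*$. Suppose that it passes the test. Then $L(b)\ge\sigma/2$ and $\|\nabla L(b)\|_\infty\le2\tau$. Let $m=\lceil\log(4/\sigma)/\log\cosh\theta\rceil$. We find $b'$ with $\|b'\|_1\le\theta m$ and
\begin{equation}\label{eq:better}
L(b)-L(b')\ge\frac{\sigma\eta\vartheta^2}{6}=\frac{\vartheta^2\eta^{5/2}}{12}\,.
\end{equation}
If $d_k\le m$, take $b'=b^*$. Applying \eqref{eq:gap} with $U$ the support of $b-b^*$ gives
\[
L(b')\le\frac{L(b)}{1+\eta\vartheta^2/2}\le L(b)\Big(1-\frac{\eta\vartheta^2}3\Big),
\]
and \eqref{eq:better} follows. If $d_k>m$, let $b'$ be the vector of couplings contributed by any $m$ of the edges from $k$ to $S\setminus k$. By \eqref{eq:screen}, $L(b')\le(\cosh\theta)^{-m}\le\sigma/4$, and \eqref{eq:better} holds again.

Since $G$ has an edge, $\kappa\le1-\tanh\theta\le2e^{-2\theta}$, and so $\theta\le\Lambda/2$. Also $\log\cosh\theta\ge\theta\vartheta/3$ and $\log(4/\sigma)\le1.6\,\Lambda$. Therefore
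\[
\|b-b'\|_1\le\theta d+\theta m\le\frac\Lambda2+\theta+\frac{4.8\,\Lambda}{\vartheta}\le\frac{6\Lambda}\vartheta\,.
\]
By convexity, $L(b)-L(b')\le2\tau\|b-b'\|_1\le12\Lambda\vartheta^2\eta^3$. This contradicts \eqref{eq:better}, because $144\Lambda e^{-\Lambda/2}<1$ for $\Lambda>60$.
\end{proof}

\subsection{Proof of the converse}

\begin{proof}(Theorem \ref{th:lower})
Let $i,j$ attain the minimum in \eqref{eq:kappa}, and write $\E\{x_ix_j\}=\tanh v$. Form $G'$ by adding the edge $(i,j)$ if it is absent, and by deleting one copy of it otherwise. The correlation of the pair becomes $\tanh(v\pm\theta)$. The Kullback--Leibler divergences between the two models satisfy
\[
{\rm KL}(\mu'\|\mu)+{\rm KL}(\mu\|\mu')=\theta\,|\tanh(v\pm\theta)-\tanh v|\le\frac{\theta^2e^{2\theta}}{\cosh^2v}\le2\theta^2e^{2\theta}\kappa .
\]
Let $G_s$ be obtained from $G_0$ by replacing the $s$-th copy of $G$ with $G'$. For some $s\ge1$, the algorithm outputs $G_s$ with probability at most $1/(4r)$ when the truth is $G_0$. It does so with probability at least $3/4$ when the truth is $G_s$. By the data processing inequality,
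\[
2n\theta^2e^{2\theta}\kappa\ge\tfrac34\log(3r)+\tfrac14\log\tfrac14\ge\tfrac13\log(4r).\qedhere
\]
\end{proof}

\begin{proof}(Corollary \ref{co:dichotomy})
Changing one edge changes every probability, and hence $\kappa$, by a factor of at most $e^{2\theta}$. So $(i)$ implies $(iii)$ by Theorem \ref{th:main}. Clearly $(iii)$ implies $(ii)$. Suppose that $(ii)$ holds with at most $K_0\log p$ samples, and let $G\in\cG$ have $q$ vertices. Theorem \ref{th:lower} gives $6\theta^2e^{2\theta}\kappa(G,\theta)\,K_0\log(qr)\ge\log(4r)$ for all $r$. Letting $r\to\infty$ yields $\kappa(G,\theta)\ge1/(6K_0\theta^2e^{2\theta})$.
\end{proof}

\appendix

\section{Calculations for the toy example}\label{app:toy}

Correlations multiply under series composition, and their inverse hyperbolic tangents add under parallel composition. Hence, without the edge $(1,2)$,
\[
\E\{x_1x_2\}=\tanh\big(m\atanh t^\ell\big)\to\tanh a ,
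\]
and with that edge the limit is $\tanh(a+\theta)$. Every other pair contains a vertex of degree two, so \eqref{eq:cut} bounds its correlation by $1-e^{-4\theta}$. Thus $\kappa$ is bounded away from zero in both cases.

The correlation across a path edge is $\tanh(\theta+\atanh(c\,t^{\ell-1}))$ for some $c\in[0,1]$. It tends to $\tanh\theta<\tanh a$. Since $p=2+m(\ell-1)$ and $\ell$ is of order $\log m$, the degree $m$ is of order $p/\log p$. Finally, by \eqref{eq:screen} and Markov's inequality, a hub fails to agree with a strict majority of its $m$ path neighbors with probability at most $(\cosh\theta)^{-m}$.

\section{Uniform convergence of the loss}\label{app:conc}

\begin{proof}(Lemma \ref{le:conc})
Put $\epsilon=\tau\eta/3$ and $Q=22p/\delta$. By \eqref{eq:param}, $n\epsilon^2/2=\log Q$. For $B\subseteq V$, Hoeffding's inequality shows that the empirical mean of $\Phi\,x^B$ is within $\epsilon(|B|+1)$ of its expectation, except with probability $2Q^{-(|B|+1)}$. The sum of these probabilities over all $B$ is
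\[
\frac2Q\Big(1+\frac1Q\Big)^p\le\frac{2e}Q\le\frac\delta{4p}\,.
\]
Suppose that none of the exceptions occurs, and let $\|b\|_1\le\rho\equiv\theta d\le\Lambda/2$. Expand the exponential in $\hL(b)$, or in one of its partial derivatives. The term of order $s$ is a linear combination of empirical means of $\Phi\,x^B$ with $|B|\le s+2$, and the absolute values of its coefficients sum to at most $\rho^s/s!$. So the deviation from the expectation is at most
\[
\epsilon\sum_{s\ge0}(s+3)\frac{\rho^s}{s!}=\epsilon(\rho+3)e^\rho\le3\epsilon\,e^{2\rho}\le\frac{3\epsilon}\eta=\tau.\qedhere
\]
\end{proof}

\end{document}
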